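\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal regret for private online convex optimization\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a differentially private algorithm for online convex optimization that
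decouples the projection onto the feasible set from the release of noisy iterates, and
corrects its local updates with subgradients of earlier losses. For $T$ Lipschitz losses in
dimension $d$, chosen by an oblivious adversary, its regret is
$\tilde O(\sqrt T+(Td/\eps^2)^{1/3})$. This improves the known bounds
$\tilde O(d^{1/4}\sqrt{T/\eps})$ and $\tilde O(\sqrt T+\sqrt d\,(T/\eps^2)^{1/3})$.
We also prove that, for polynomially small $\delta$, every $(\eps,\delta)$-private algorithm
has regret $\tilde\Omega(\min\{T,(Td/\eps^2)^{1/3},d^{2/3}/\eps\})$.
Hence the offline rate $\sqrt T+\sqrt d/\eps$ cannot be attained online, and the minimax
regret is determined up to logarithmic factors whenever $d\ge\eps T$ or
$d\le\eps^2\sqrt T$. A gap remains between these two ranges.
\end{abstract}

\noindent\textit{Key words:} online convex optimization; differential privacy; local update;
minimax regret.

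\section{Introduction}

Online convex optimization describes a learner who must commit to a model before seeing the
data on which that model will be judged~\cite{zinkevich}. It is the standard framework for
systems that are retrained while in use, such as recommendation and text prediction. The
data in these systems come from individuals and every model is public, so one asks that the
whole sequence of models be differentially private.

Compared with offline learning, this setting has an additional difficulty: a single data
point influences all later models. Offline, the optimal excess risk with $T$ samples in
dimension $d$ is of order $(\sqrt T+\sqrt d/\eps)/T$, up to logarithmic
factors~\cite{bst,bftt}. Online, the known algorithms for general convex losses pay a price
for privacy that grows polynomially with $T$. It has been open whether this is necessary
when the losses are fixed in advance, and what the optimal regret
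is~\cite{kairouz,afkt,akst,aklt}.

We consider this problem in its usual form. An oblivious adversary fixes convex losses
$f_1,\dots,f_T$. At time $t$, the learner selects $x_t$ in a convex set
$\X\subset\R^d$ and then observes $f_t$. The goal is to keep
\begin{equation}\label{eq:regret}
\Reg_T:=\E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\X}\sum_{t=1}^Tf_t(u)
\end{equation}
small. Two random variables $X,X'$ are \emph{$(\eps,\delta)$-indistinguishable} if
$\Pr(X\in E)\le e^\eps\Pr(X'\in E)+\delta$ for all measurable sets $E$, and the same holds
with $X$ and $X'$ exchanged. The learner is \emph{$(\eps,\delta)$-private} if its outputs
$(x_1,\dots,x_T)$ on any two loss sequences that differ in one entry are indistinguishable
in this sense. We assume neither smoothness nor any relation among the losses.

The obstacle is visible in noisy projected gradient descent with $R$ batches. A small $R$
makes the learner react late. A large $R$ makes it inject noise often, and the noise
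accumulates. The best compromise gives regret of order $T^{2/3}(\sqrt d/\eps)^{1/3}$.
Correlating the noise over time stops the accumulation and gives
$d^{1/4}\sqrt{T/\eps}$~\cite{kairouz}. However, the remaining noise is isotropic, and a
non-smooth loss charges for it at first order in every step. To do better, the learner has
to keep the noise out of the directions that earlier losses have shown to be expensive,
without consulting those losses so heavily that their privacy is lost.

\subsection{Related work}

We divide the literature into upper bounds, lower bounds, and the sources of our techniques.

{\bf Upper bounds.}
Private online convex optimization was introduced in~\cite{jkt}. The methods
in~\cite{st,as,kairouz} release sums of gradients with the tree mechanism
of~\cite{dnpr,css}. For linear losses, the resulting cost of privacy is additive and
polylogarithmic in $T$~\cite{as}. For general convex losses, the regret is
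$\tilde O(d^{1/4}\sqrt{T/\eps})$~\cite{kairouz}. A second line of work samples from a Gibbs
distribution and changes the sample rarely~\cite{afkt,akst,aklt}. Its best bound is
$\tilde O(\sqrt T+\sqrt d\,(T/\eps^2)^{1/3})$, due to Asi, Koren, Liu and
Talwar~\cite{aklt}. To our knowledge, these are the best existing guarantees, and neither
dominates the other.

{\bf Lower bounds.}
The offline results~\cite{bst,bftt} imply a lower bound of order
$\min\{T,\sqrt T+\sqrt d/\eps\}$. For prediction with expert advice, stronger bounds are
known against adaptive adversaries~\cite{afkt} and for a family of algorithms that switch
rarely~\cite{aklt}. Errors of order $T^{1/3}$ are also necessary for some continual release
problems~\cite{jrss}, where every output must be accurate. These results do not bound
\eqref{eq:regret} for an arbitrary learner facing an oblivious adversary.

{\bf Decoupling and Langevin methods.}
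Our design has parallels in composite federated learning. Zhang, Hu and Johansson~\cite{zhj}
separate a pre-proximal model, which is updated additively and communicated, from the
post-proximal model that is actually used. They correct local updates with gradient
information from earlier rounds, and they tie the weight of the non-smooth term to the step
size accumulated so far. Related devices appear in dual averaging~\cite{xiao,yzr}. Our
local updates are Langevin steps, which have been used for offline private
optimization~\cite{gtu}. We analyze them as gradient steps on probability
measures~\cite{ags,dmm}, a viewpoint applied to non-private online learning
in~\cite{ghlr}. Our lower bound uses fingerprinting~\cite{buv} in the form of score
identities~\cite{cwz}, as in the lower bounds for private covariance
estimation~\cite{kms,ph}.

\subsection{Contributions}

We decouple the projection from private release, much as~\cite{zhj} decouples the proximal
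step from communication. The
resulting algorithm uses polynomially many subgradients and projections, and has regret
$\tilde O(\sqrt T+(Td/\eps^2)^{1/3})$. The main difficulty in the analysis is that the
correction pulls the iterate toward past losses, which need not agree with the final
comparator. We handle this with an auxiliary function that is a supremum over random
comparators and obeys a maximum principle.

We then prove a lower bound for all $(\eps,\delta)$-private learners. It matches the upper
bound for $d\ge\eps T$, and it shows that private online convex optimization is
polynomially harder than its offline counterpart, even against an oblivious adversary. We
do not determine the minimax regret for $\eps^2\sqrt T\ll d\ll\eps T$.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the
Frobenius norm, and $a_+=\max\{a,0\}$, $a_-=(-a)_+$. The projection onto $\X$, which is the
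proximal operator of its indicator function, is $P$. For a single loss or penalty,
$\nabla$ denotes the subgradient of least norm, and it acts term by term on weighted sums.
We write $W$ for the quadratic Wasserstein distance, $\KL$ for relative entropy, and
$\mathcal H(\nu)=\int\nu\ln\nu$ for negative entropy. The set $\mathcal P$ consists of the
laws on $\R^d$ with finite second moment and finite $\mathcal H$. The symbols $\tilde O$,
$\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln T$, $\ln d$ and $\ln(1/\delta)$.

\section{Proposed algorithm}

We first state what the learner does in each round, and then explain the choices behind the
design.

\subsection{Per-round implementation}

Time is divided into $R=\max\{2,\lceil T/\tau\rceil\}$ rounds of length $\tau$, with
$f_t=0$ for $t>T$. Let $G$ be a Lipschitz constant of the losses and let
$g(x)=G\operatorname{dist}(x,\X)$. For a round $r$ and $0\le k\le R$, define
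\begin{equation}\label{eq:defs}
h_r=\sum_{t=(r-1)\tau+1}^{r\tau}(f_t+g),\qquad
S_{r,k}=\sum_{q<r}h_q+\frac kRh_r,\qquad
c_{r,k}(z)=\kappa\Big(\nabla S_{r,k}(z)+\frac z\eta\Big).
\end{equation}
Here $\eta$ is the step size and $c_{r,k}$ is the correction term. Note that $c_{r,0}$ only
involves losses from earlier rounds. The other parameters are
\begin{equation}\label{eq:params}
\kappa=R^{-3/2},\qquad
\eps_0=\frac{\eps}{2\sqrt{\ln(1/\delta)}},\qquad
\sigma=\frac{5\eta G}{\eps_0\sqrt R},\qquad
\theta=\frac{(1-\kappa)\sigma^2}{2\kappa\eta}.
\end{equation}

The learner keeps a pre-proximal state in $\R^d$. In each round it runs two sequences of
local updates from this state. The first uses only the correction, and one of its iterates
is projected and played. The second also uses the losses of the round, and produces the
next state. The procedure is given in Algorithm~\ref{alg}, where all $\xi$ and $\xi'$ are
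independent standard Gaussian vectors.

\begin{algorithm}[h]
\caption{Proposed algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau$, $\eta$, $\eps$, $\delta$
\State Draw $z_{1,0}\sim N(0,(\eta\theta+\sigma^2)I)$
\For{$r=1,\dots,R$}
\State \textbf{Prediction}
\State Set $w_{r,0}=z_{r,0}$
\For{$k=0,\dots,R-2$}
\State $w_{r,k+1}=w_{r,k}-\eta\,c_{r,0}(w_{r,k})+\sigma\xi'_{r,k}$
\EndFor
\State Draw $J$ uniformly from $\{0,\dots,R-1\}$ and play $P(w_{r,J})$ throughout round $r$
\State \textbf{Update} (after the losses of round $r$ have been observed)
\For{$k=0,\dots,R-1$}
\State $z_{r,k+1}=z_{r,k}-\eta\big(\frac1R\nabla h_r(z_{r,k})+c_{r,k}(z_{r,k})\big)+\sigma\xi_{r,k}$
\EndFor
\State Set $z_{r+1,0}=z_{r,R}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The ideas behind the design}

With the single index $i=(r-1)R+k\in\{0,\dots,R^2\}$ and $\phi_i:=S_{i+1}-S_i=h_r/R$, the
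update sequence takes the compact form
\begin{equation}\label{eq:compact}
z_{i+1}=z_i-\eta\nabla\psi_i(z_i)+\sigma\xi_i,\qquad
\psi_i:=\phi_i+\kappa\Big(S_i+\frac{\|\cdot\|^2}{2\eta}\Big).
\end{equation}
Four features of the algorithm matter.

{\bf 1) Decoupling the projection and the release.}
As in~\cite{zhj}, subgradients accumulate additively in the pre-proximal state, and this is
the quantity that is exposed. The projection only serves to read out a feasible decision.
Consequently, the law of $z_i$ is a Gaussian convolution and has finite entropy, which our
analysis requires. A projected state would place mass on the boundary of $\X$. In contrast
to~\cite{zhj}, we evaluate subgradients before the projection. The penalty $g$ accounts for
this, since
\begin{equation}\label{eq:penalty}
f_t(P(z))\le f_t(z)+g(z)\quad\text{for all }z\in\R^d,\qquad g=0\text{ on }\X.
\end{equation}

{\bf 2) Correcting for noise drift.}
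Without the correction, the noise performs a random walk whose squared size reaches order
$R\,\eta^2G^2d/\eps_0^2$. The correction contracts the state at rate $\kappa$ and replaces
the factor $R$ by $\sqrt R$. Because it is recomputed at the current iterate, it also pushes
the noise away from directions in which earlier losses grow. It costs only a constant
factor in privacy. A loss is first used $R$ times with weight about $1/R$, and later at most
$2R^2$ times with weight $\kappa$. Both sums of squared weights are of order $1/R$.

{\bf 3) Weights that follow the accumulated step size.}
In $\eta S_{r,k}$, the loss $h_r$ has weight $k\eta/R$, which is the total step size applied
to it so far. This is the counterpart of the growing proximal parameter in~\cite{zhj}, and
it passes a similar fixed-point test. If the losses are linear and $g=0$, induction gives
$\E z_i=-\eta\nabla S_i$. The correction then has mean zero, so it removes noise without
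disturbing the mean trajectory.

{\bf 4) A separate prediction run.}
The decision in round $r$ cannot depend on $h_r$. The prediction run imitates the update run
with $h_r$ left out. Although each run moves by the size of the noise, their laws stay within
distance $O(\eta G\tau)$ of each other.

\section{Analysis}

This section states the guarantees of Algorithm~\ref{alg} and the lower bound. The proofs
are in the appendix.

\begin{assumption}\label{asm:loss}
The set $\X$ is non-empty, closed, convex and contained in $\{x:\|x\|\le D\}$. Each
$f_t:\R^d\to\R$ is convex and $G$-Lipschitz, and the sequence is fixed in advance.
\end{assumption}

A convex $G$-Lipschitz loss given only on $\X$ is covered through its extension
$x\mapsto\min_{u\in\X}\{f_t(u)+G\|x-u\|\}$.

\begin{assumption}\label{asm:priv}
The parameters satisfy $T\ge2$, $0<\eps\le1$ and $0<\delta\le1/e$.
\end{assumption}

Let $\mu_i$ be the law of $z_i$, let $\tilde\mu_{i+1}$ be the law of
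$z_i-\eta\nabla\psi_i(z_i)$, and let $\tilde\mu_0=\gamma:=N(0,\eta\theta I)$. Then
$\mu_i=\tilde\mu_i*N(0,\sigma^2I)\in\mathcal P$ for every $i$. Put
\[
\mathcal L_i=\sum_{j<i}\E\phi_j(z_j),\qquad
\F_i(\nu)=\int S_i\,d\nu+\theta\KL(\nu\|\gamma).
\]
Our analysis uses the auxiliary function
\begin{equation}\label{eq:omega}
\Omega^i:=\sup_{\nu\in\mathcal P}V_i(\nu),\qquad
V_i(\nu):=\mathcal L_i-\F_i(\nu)+\frac{W^2(\tilde\mu_i,\nu)}{2\eta}.
\end{equation}
The first two terms of $V_i$ measure the regularized regret against a random comparator with
law $\nu$, and the last term measures the distance to that comparator. The correction may
increase $V_i(\nu)$ for a particular $\nu$. However, it can only move this value toward
$V_i(\mu_i)$, so the supremum increases by no more than a discretization error. This leads
to the first theorem.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{asm:loss} and~\ref{asm:priv}, for every $\eta>0$ and every integer
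$\tau\ge1$, Algorithm~\ref{alg} is $(\eps,\delta)$-private and satisfies
\begin{equation}\label{eq:upper}
\Reg_T\le\frac{D^2}{2\eta}+82\,\eta G^2R\tau^2
+\frac{7\eta G^2d\sqrt R\,(3+\ln R)}{\eps_0^2}.
\end{equation}
In particular, let $A=d(3+\ln T)/\eps_0^2$. The choices
$\tau=\lceil A^{2/3}T^{-1/3}\rceil$ and $\eta=D/(G(\sqrt T+(TA)^{1/3}))$ give
\[
\Reg_T=O\Big(GD\Big(\sqrt T+\Big(\frac{Td\,\ln T\,\ln(1/\delta)}{\eps^2}\Big)^{1/3}\Big)\Big).
\]
\end{theorem}

The second term in \eqref{eq:upper} comes from keeping the decision fixed during a round and
from the discretization. The third comes from the noise. The algorithm stores all losses and
evaluates $O(R^2T)$ subgradients. The next theorem shows that no additional computation can
improve the rate in high dimension.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c>0$ and $d_0$ with the following property. Let
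Assumption~\ref{asm:priv} hold with $d\ge d_0$ and $\delta\le\eps^2/d^4$, and let
$\X=\{x:\|x\|\le D\}$. For every $(\eps,\delta)$-private learner, there is a loss sequence
satisfying Assumption~\ref{asm:loss} on which
\[
\Reg_T\ge\frac{c\,GD}{\ln^{11}d}\,
\min\Big\{T,\ \Big(\frac{Td}{\eps^2}\Big)^{1/3},\ \frac{d^{2/3}}{\eps}\Big\}.
\]
\end{theorem}

When $d\ge\eps T$, the last entry of the minimum can be dropped, and the middle entry exceeds
$\sqrt T$. Under the conditions of Theorem~\ref{thm:lower}, the minimax regret is then
\[
\tilde\Theta\big(GD\min\{T,(Td/\eps^2)^{1/3}\}\big).
\]
When $d\le\eps^2\sqrt T$, Theorem~\ref{thm:upper} matches the non-private lower bound
$\Omega(GD\sqrt T)$~\cite{abrt} up to logarithmic factors.

\begin{remark}
The hard instance sets two privacy requirements against each other. Recent losses ask for a
small correlation with a new direction. To provide it privately, the learner must add fresh
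noise. Other losses penalize noise outside a hidden subspace, and they are too few for the
learner to keep producing new vectors in that subspace privately. A subspace that is shared
exactly can be released by stability-based methods~\cite{ss}. We therefore hide it at the end
of a chain of eigenspaces whose neighboring eigenvalues differ by only a constant factor.
\end{remark}

\section{Comparison of regret bounds}

Our results are theoretical, and we compare them with earlier ones through their exponents.
Table~\ref{tab} takes $G=D=\eps=1$ and lists the power of $T$ in each bound, capped by the
trivial value $1$. For example, at $d=T$ the minimax regret was known to lie between
$T^{1/2}$ and $T^{3/4}$. It equals $T^{2/3}$ up to logarithmic factors. The column
$d=T^{3/4}$ lies in the range that remains open.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $d=T^{1/2}$ & $d=T^{3/4}$ & $d=T$ & $d=T^{3/2}$\\
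\midrule
Upper bound of~\cite{kairouz} & $5/8$ & $11/16$ & $3/4$ & $7/8$\\
Upper bound of~\cite{aklt} & $7/12$ & $17/24$ & $5/6$ & $1$\\
Theorem~\ref{thm:upper} & $1/2$ & $7/12$ & $2/3$ & $5/6$\\
\midrule
Theorem~\ref{thm:lower} together with~\cite{abrt} & $1/2$ & $1/2$ & $2/3$ & $5/6$\\
Offline lower bound~\cite{bst,bftt} & $1/2$ & $1/2$ & $1/2$ & $3/4$\\
\bottomrule
\end{tabular}
\caption{Exponents of $T$ in the regret, ignoring logarithmic factors.}\label{tab}
\end{table}

\section{Conclusions}

We have used the separation of pre-proximal and post-proximal states, together with corrected
local updates, to obtain regret $\tilde O(\sqrt T+(Td/\eps^2)^{1/3})$ for private online
convex optimization. A lower bound for all private learners shows that this rate is optimal
for $d\ge\eps T$, and that the offline rate is out of reach. The optimal regret in
intermediate dimensions and the exact logarithmic factors remain open. Our regret analysis
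does not cover adaptive adversaries.

\appendix
\section{Appendix}

\subsection{Known results}

We rely on the following four facts.

\begin{fact}[{\cite[Lemma 5]{dmm}; see also~\cite{ags}}]\label{f:heat}
If $\tilde\mu$ has a finite second moment, $\mu=\tilde\mu*N(0,\sigma^2I)$ and
$\nu\in\mathcal P$, then
$W^2(\mu,\nu)\le W^2(\tilde\mu,\nu)+\sigma^2(\mathcal H(\nu)-\mathcal H(\mu))$.
\end{fact}

\begin{fact}[\cite{talagrand}]\label{f:tal}
If $\gamma=N(0,s^2I)$, then $W^2(\gamma,\nu)\le2s^2\KL(\nu\|\gamma)$ for every $\nu$.
\end{fact}

\begin{fact}[\cite{bs}]\label{f:gauss}
Suppose that finitely many vectors are released in sequence, each with independent noise
$N(0,\sigma^2I)$. Suppose that, for any values of the earlier releases, changing one data
point moves the $j$th vector by at most $\Delta_j$. If
$\sum_j\Delta_j^2\le\eps_0^2\sigma^2$, then the sequence is
$(\eps_0^2/2+\eps_0\sqrt{2\ln(1/\delta)},\delta)$-private for every $\delta\in(0,1)$.
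\end{fact}

\begin{fact}[\cite{ds}]\label{f:sv}
Consider an $n\times k$ standard Gaussian matrix with $k\le n$, and let $t>0$. Its largest
singular value exceeds $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Its
smallest is below $\sqrt n-\sqrt k-t$ with probability at most $e^{-t^2/2}$.
\end{fact}

\subsection{Two preliminary lemmas}

Let $\Lambda=2G\tau$. Then each $h_r$ is $\Lambda$-Lipschitz and each $S_i$ is
$R\Lambda$-Lipschitz. Also, $\kappa R=R^{-1/2}<1$. We start by bounding the drift between the
prediction run and the update run.

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{asm:loss}, we have
$\E\sum_{t=1}^Tf_t(x_t)\le\mathcal L_{R^2}+4\eta R\Lambda^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:penalty}, the expected loss in round $r$ is at most
$\frac1R\sum_{k<R}\E h_r(w_{r,k})$. Since $h_r$ is fixed in advance, this quantity depends
only on the laws of the $w_{r,k}$. To bound it, we may therefore drive both runs of round $r$
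by the same noise. Dropping the index $r$ from the iterates, we then have
\[
z_{k+1}-w_{k+1}=(1-\kappa)(z_k-w_k)
-\eta\kappa\big(\nabla S_{r,0}(z_k)-\nabla S_{r,0}(w_k)\big)
-\eta\frac{1+\kappa k}{R}\nabla h_r(z_k).
\]
When the norm of the first two terms is squared, the cross term is non-positive because
subgradients are monotone. Thus
\[
\|z_{k+1}-w_{k+1}\|\le
\Big(\|z_k-w_k\|^2+\frac{4\eta^2\Lambda^2}{R}\Big)^{1/2}+\frac{2\eta\Lambda}{R}.
\]
Induction from $z_0=w_0$ gives $\|z_k-w_k\|\le2\eta\Lambda(\sqrt{k/R}+k/R)\le4\eta\Lambda$.
Hence $\E h_r(w_{r,k})\le\E h_r(z_{r,k})+4\eta\Lambda^2$. Averaging over $k$ and summing over
$r$ proves the claim.
\end{proof}

Next we establish the recursion for the auxiliary function.

\begin{lemma}\label{lem:max}
Under Assumption~\ref{asm:loss}, we have $\Omega^0\le0$ and, for $0\le i<R^2$,
\[
\Omega^{i+1}\le\Omega^i+\frac{16\eta\Lambda^2}{R}+\frac{\kappa\sigma^2d}{\eta}.
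\]
\end{lemma}

\begin{proof}
Since $S_0=0$ and $\tilde\mu_0=\gamma$, Fact~\ref{f:tal} gives $\Omega^0\le0$.

The function $\psi_i$ is $(\kappa/\eta)$-strongly convex. Therefore, for all $z$ and $u$,
\[
\|z-\eta\nabla\psi_i(z)-u\|^2\le(1-\kappa)\|z-u\|^2
+2\eta\big(\psi_i(u)-\psi_i(z)\big)+\eta^2\|\nabla\psi_i(z)\|^2.
\]
Fix $\nu\in\mathcal P$ and put $e_i=\frac\eta2\E\|\nabla\psi_i(z_i)\|^2$. We integrate this
inequality against an optimal coupling of $\mu_i$ and $\nu$, and then bound
$W^2(\mu_i,\nu)$ by Fact~\ref{f:heat}. As $(1-\kappa)\sigma^2=2\eta\kappa\theta$, we obtain
\[
\frac{W^2(\tilde\mu_{i+1},\nu)}{2\eta}\le(1-\kappa)\frac{W^2(\tilde\mu_i,\nu)}{2\eta}
+\int\psi_i\,d(\nu-\mu_i)+\kappa\theta\big(\mathcal H(\nu)-\mathcal H(\mu_i)\big)+e_i.
\]
Up to an additive constant,
$\theta\KL(\nu\|\gamma)=\theta\mathcal H(\nu)+\int\|x\|^2/(2\eta)\,d\nu$. The two middle terms
on the right therefore add up to
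\[
\int\phi_i\,d\nu-\E\phi_i(z_i)+\kappa\big(\F_i(\nu)-\F_i(\mu_i)\big).
\]
Now add $\mathcal L_{i+1}-\F_{i+1}(\nu)
=\mathcal L_i-\F_i(\nu)+\E\phi_i(z_i)-\int\phi_i\,d\nu$ to both sides. This yields
\[
V_{i+1}(\nu)\le(1-\kappa)V_i(\nu)+\kappa\big(\mathcal L_i-\F_i(\mu_i)\big)+e_i.
\]
Since $\mu_i\in\mathcal P$, we have $\mathcal L_i-\F_i(\mu_i)\le V_i(\mu_i)\le\Omega^i$.
Taking the supremum over $\nu$ gives $\Omega^{i+1}\le\Omega^i+e_i$.

It remains to bound $e_i$. Let $q_i=\nabla\phi_i(z_i)+\kappa\nabla S_i(z_i)$, so that
$\|q_i\|\le2\Lambda/\sqrt R$. Write $z_i=z_i'+z_i''$, where $z'_0=z_0$, $z''_0=0$ and
\[
z'_{i+1}=(1-\kappa)z'_i+\sigma\xi_i,\qquad z''_{i+1}=(1-\kappa)z''_i-\eta q_i.
\]
Because $\eta\theta+\sigma^2\le\sigma^2/\kappa$, induction gives
$\E\|z'_i\|^2\le\sigma^2d/\kappa$ and $\kappa\|z''_i\|/\eta\le2\Lambda/\sqrt R$. Finally,
$\nabla\psi_i(z_i)=(q_i+\kappa z_i''/\eta)+\kappa z_i'/\eta$, and hence
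$e_i\le16\eta\Lambda^2/R+\kappa\sigma^2d/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We begin with privacy. Regard all iterates $w_{r,k}$ and $z_{r,k}$ as released, so that the
decisions are obtained by post-processing. Changing one loss in round $r$ changes its
subgradient by at most $2G$. This moves each of the $R$ steps in the update run of round $r$
by at most $4\eta G/R$. It moves each of the at most $2R^2$ later steps by at most
$2\eta\kappa G$, and it does not affect earlier steps. The squares sum to at most
\[
\frac{16\eta^2G^2}{R}+8\eta^2G^2\kappa^2R^2=\frac{24\eta^2G^2}{R}\le\eps_0^2\sigma^2.
\]
Fact~\ref{f:gauss} applies, and
$\eps_0^2/2+\eps_0\sqrt{2\ln(1/\delta)}\le\eps/8+\eps/\sqrt2\le\eps$.

For the regret, fix $u\in\X$ and take $\nu=N(u,(\eta\theta/R)I)$. Then
\[
\theta\KL(\nu\|\gamma)\le\frac{D^2}{2\eta}+\frac{\theta d}{2}\ln R,\qquad
\int S_{R^2}\,d\nu-\sum_{t=1}^Tf_t(u)\le R\Lambda\sqrt{\frac{\eta\theta d}{R}}
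\le\frac{\eta R\Lambda^2+\theta d}{2}.
\]
By \eqref{eq:omega} and Lemma~\ref{lem:max},
\[
\mathcal L_{R^2}\le\F_{R^2}(\nu)+\Omega^{R^2}
\le\F_{R^2}(\nu)+16\eta R\Lambda^2+\frac{\sqrt R\,\sigma^2d}{\eta}.
\]
Both $\theta d$ and $\sqrt R\,\sigma^2d/\eta$ are at most
$\sigma^2d/(2\kappa\eta)=12.5\,\eta G^2d\sqrt R/\eps_0^2$, where we use $R\ge2$. Combining
these bounds with Lemma~\ref{lem:drift} gives
\[
\Reg_T\le\frac{D^2}{2\eta}+20.5\,\eta R\Lambda^2
+\frac{6.25\,\eta G^2d\sqrt R\,(3+\ln R)}{\eps_0^2},
\]
which implies \eqref{eq:upper}.

If $A\ge T^2$, the last claim of the theorem follows from $\Reg_T\le2GDT$. Otherwise
$\tau\le T$, so that $R\le\min\{T,2T/\tau\}$. It follows that
$R\tau^2\le2T+2(TA)^{2/3}$ and $A\sqrt R\le\sqrt2\,(TA)^{2/3}$. Substituting these bounds and
the value of $\eta$ into \eqref{eq:upper} completes the proof.\qed

\subsection{Construction of the hard instance}\label{app:instance}

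By scaling, we may take $D=1$ and $G=3$. We may also assume $T\le d/\eps$. For a longer
horizon, we use only the first $\lfloor d/\eps\rfloor$ times and set the other losses to zero,
which gives the entry $d^{2/3}/\eps$ in Theorem~\ref{thm:lower}. From now on, $d$ is larger
than a suitable universal constant.

Let $\rho=\min\{T,\sqrt d/\eps\}$ and $L=\lceil\log_2d\rceil$. Our aim is a lower bound of
order $(T\rho^2)^{1/3}/L^{11}$. Let $Q$ be the largest power of two with
$Q\le(T/\rho)^{4/3}$. Since $T/\rho\le\min\{\sqrt d,\rho\}$, we have
$1\le Q\le\min\{d^{2/3},T\}$. Put
\[
s=\lfloor T/Q\rfloor,\qquad a=\frac1{2\sqrt Q},\qquad
b=\Big\lfloor\frac d{2L^2}\Big\rfloor\ge\frac d{3L^2},\qquad
\omega=\frac1{2000L^7}.
\]
The set of scales $\mathcal M=\{1,2,4,\dots,Q\}$ has at most $L$ elements. For
$m\in\mathcal M$, let $\beta_m=\rho\sqrt m/T$ and $p_m=\omega\beta_m$. Then
\begin{equation}\label{eq:relations}
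\sqrt{m/d}\le\beta_m\le1,\qquad s/\rho\le4\beta_Q,\qquad \eps\rho\le\sqrt d,
\end{equation}
where the middle relation follows from $(T/\rho)^{4/3}<2Q$.

Partition $\{1,\dots,d\}$ into sets $I_0,\dots,I_L$, with $|I_l|=b$ for $l<L$. Let $\Sigma$
be the diagonal matrix whose entries on $I_l$ equal $2^{-l}$. Draw independent hidden
parameters: vectors $v_1,\dots,v_Q\sim N(0,I/d)$, and Haar-distributed orthogonal matrices
$U_m$, $m\in\mathcal M$. Let $\Pi_m$ be the orthogonal projector onto the span of the columns
of $U_m$ indexed by $I_0$.

Divide the first $sQ$ times into $Q$ consecutive blocks of length $s$, and set later losses
to zero. Each time $t\le sQ$ independently receives type $m$ with probability $p_m$, and
type $0$ with the remaining probability, which is at least $1/2$. If $t$ lies in block $j$,
its \emph{record} and its \emph{raw loss} are
\begin{align*}
\text{type }0:\quad&w_t=v_j+\xi_t, & \bar f_t(x)&=(a-\ip{w_t}{x})_+,\\
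\text{type }m:\quad&A_t=\Gamma_t\Sigma U_m^\top/\sqrt d, & \bar f_t(x)&=\|A_tx\|.
\end{align*}
Here $\xi_t\sim N(0,I/d)$, and $\Gamma_t$ is a $d\times d$ standard Gaussian matrix, all
independent. The learner receives $f_t=\bar f_t$ if the record has norm at most $3$, and
$f_t=0$ otherwise. Thus $f_t$ is convex and $3$-Lipschitz. Since $f_t$ is a function of record
$t$ alone, the output of the learner is $(\eps,\delta)$-private with respect to the records.

\subsection{Four lemmas on the hard instance}

The first lemma is a standard step in fingerprinting arguments.

\begin{lemma}\label{lem:dp}
Let the real random variables $Z,Z'$ be $(\eps,\delta)$-indistinguishable, with $\E Z'=0$ and
second moments at most $B^2$. Then $|\E Z|\le2\eps\,\E|Z'|+4B\sqrt\delta$.
\end{lemma}

\begin{proof}
Integrate the tail probabilities up to a level $h$, and use Chebyshev's inequality beyond
it. This gives
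\[
\E Z_+\le e^\eps\E Z'_++\delta h+B^2/h,\qquad
\E Z_-\ge e^{-\eps}\E Z'_--\delta h-B^2/h.
\]
Subtract, take $h=B/\sqrt\delta$, and use $1-e^{-\eps}\le e^\eps-1\le2\eps$. The same
argument applies to $-Z$ and $-Z'$.
\end{proof}

We apply it as follows. The variable $Z$ is a function of the hidden parameters, of record
$t$, and of the output. The variable $Z'$ is the same function, evaluated with the output of
a second run in which record $t$ is replaced by a conditionally independent copy. Given the
hidden parameters, the records and the copy, the two outputs are indistinguishable. Hence so
are $Z$ and $Z'$.

The next lemma limits how well the learner can locate the direction of one block.

\begin{lemma}\label{lem:fresh}
If $e$ is a function of the output with $\|e\|\le1$, then
$\E|\ip{v_j}{e}|\le11\beta_Q$ for every $j$.
\end{lemma}

\begin{proof}
Condition on the types, and let $\mathcal T$ be the set of times of type $0$ in block $j$.
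Put $\alpha^2=\E\ip{v_j}{e}^2$. The gradient with respect to $v_j$ of the joint log-density of
$v_j$ and $(w_t)_{t\in\mathcal T}$ is $-d\,v_j+d\sum_{t\in\mathcal T}\xi_t$. Given the records,
$e$ is independent of $v_j$. Integration by parts in $v_j$, applied to the vector field
$\ip{v_j}{e}e$, therefore gives
\[
\alpha^2=\frac{\E\|e\|^2}{d}+\sum_{t\in\mathcal T}\E Z_t,\qquad
Z_t=\ip{v_j}{e}\ip{\xi_t}{e}.
\]
Let $e'$ come from the run with record $t$ resampled, and let
$Z'_t=\ip{v_j}{e'}\ip{\xi_t}{e'}$. The pair $(v_j,e')$ has the same law as $(v_j,e)$ and is
independent of $\xi_t$. Thus $\E Z'_t=0$ and $\E|Z'_t|\le\alpha/\sqrt d$. Both second moments
are at most $\E\|v_j\|^2\|\xi_t\|^2=1$. By Lemma~\ref{lem:dp}, \eqref{eq:relations} and
$s\sqrt\delta\le1/d$,
\[
\alpha^2\le\frac1d+s\Big(\frac{2\eps\alpha}{\sqrt d}+4\sqrt\delta\Big)
\le\frac5d+\frac{2s}{\rho}\alpha.
\]
Hence $\alpha\le2s/\rho+\sqrt{5/d}\le11\beta_Q$ for every realization of the types.
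\end{proof}

We now show that an output of rank comparable to $m$ cannot avoid the range of $\Pi_m$.

\begin{lemma}\label{lem:hidden}
Let $m\in\mathcal M$, and let $M$ be a symmetric matrix that is a function of the output, with
$\|M\|_F\le\sqrt m$. Then
\[
\E\tr(M\Pi_m)\ge\frac bd\big(\E\tr M-81L^5\omega m\big).
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_d$ be the columns of $U_m$. Condition on the types, and let $\mathcal T$ be
the set of times of type $m$. Given $U_m$, the log-density of $(A_t)_{t\in\mathcal T}$ is
\[
-\frac d2\sum_{t\in\mathcal T}\sum_{i=1}^d\frac{\|A_tu_i\|^2}{\Sigma_{ii}^2}
\]
plus a constant that does not depend on $U_m$. The other records are independent of $U_m$.

Fix $l<L$, $i\in I_l$ and $k\in I_{l+1}$. Replace the pair $(u_i,u_k)$ by
$(u_i\cos\varphi-u_k\sin\varphi,\ u_k\cos\varphi+u_i\sin\varphi)$. At $\varphi=0$, the
derivative of $u_i^\top Mu_k$ is $u_i^\top Mu_i-u_k^\top Mu_k$. The derivative of the
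log-density is
\[
d\sum_{t\in\mathcal T}\ip{A_tu_i}{A_tu_k}\big(\Sigma_{ii}^{-2}-\Sigma_{kk}^{-2}\big)
=-\frac32\sum_{t\in\mathcal T}(\Gamma_t^\top\Gamma_t)_{ik},
\]
since $\Sigma_{kk}=\Sigma_{ii}/2$. The rotation preserves Haar measure, so the integral of
$u_i^\top Mu_k$ against the density does not depend on $\varphi$. We may differentiate under
the integral because $M$ is bounded and the density is Gaussian. This gives
\begin{equation}\label{eq:stein}
\E\big[u_i^\top Mu_i-u_k^\top Mu_k\big]
=\frac32\sum_{t\in\mathcal T}\E\big[u_i^\top Mu_k\,(\Gamma_t^\top\Gamma_t)_{ik}\big].
\end{equation}

Put $Z_t=\sum_{i\in I_l}\sum_{k\in I_{l+1}}u_i^\top Mu_k\,(\Gamma_t^\top\Gamma_t)_{ik}$, and
define $Z'_t$ by using the matrix $M'$ from the run with record $t$ resampled. The variables
$(\Gamma_t^\top\Gamma_t)_{ik}$ in this sum are centered and uncorrelated, have variance $d$,
and are independent of $(U_m,M')$. Thus $\E Z'_t=0$ and $\E|Z'_t|\le\sqrt{dm}$. By the
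Cauchy--Schwarz inequality, both second moments are at most $md^3$. Lemma~\ref{lem:dp} and
$\delta\le\eps^2/d^4$ yield $|\E Z_t|\le6\eps\sqrt{dm}$.

Sum \eqref{eq:stein} over $i$ and $k$, and remove the conditioning. With
$\chi_l=|I_l|^{-1}\sum_{i\in I_l}\E u_i^\top Mu_i$, the bounds $|I_l|,|I_{l+1}|\ge b$ and
$\E|\mathcal T|\le Tp_m=\omega\rho\sqrt m$ give
\[
|\chi_l-\chi_{l+1}|\le\frac{9\eps\sqrt{dm}\cdot\omega\rho\sqrt m}{b^2}
\le\frac{9\omega md}{b^2}.
\]
Consequently,
\[
\E\tr M=\sum_{l=0}^L|I_l|\chi_l\le d\chi_0+\frac{9L\omega md^2}{b^2}
\le d\chi_0+81L^5\omega m.
\]
The claim follows because $\E\tr(M\Pi_m)=b\chi_0$.
\end{proof}

The last lemma supplies the matrices to which we apply Lemma~\ref{lem:hidden}.

\begin{lemma}\label{lem:rank}
Let $Y$ have columns $y_1,\dots,y_m$ of norm at most one, and let $r_j$ be the distance from
$y_j$ to the span of the earlier columns. For $\lambda>0$, put
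$M=YY^\top(YY^\top+\lambda^2I)^{-1}$. Then $\|M\|_F\le\sqrt m$ and, for every orthogonal
projector $\Pi$,
\[
\tr(M\Pi)\le\frac1{2\lambda}\sum_j\|\Pi y_j\|,\qquad
\tr M\ge\frac{\ln2\cdot|\{j:r_j\ge\lambda\}|}{1+\ln(1+m/\lambda^2)}.
\]
\end{lemma}

\begin{proof}
The matrix $M$ has rank at most $m$ and eigenvalues in $[0,1]$, which bounds $\|M\|_F$. Next,
\[
\tr(M\Pi)=\sum_j\ip{\Pi y_j}{(YY^\top+\lambda^2I)^{-1}y_j},
\]
and $\|(YY^\top+\lambda^2I)^{-1}Y\|\le1/(2\lambda)$. This proves the first inequality.

For the second, append to $y_j$ the $j$th column of $\lambda I_m$. The Gram--Schmidt residuals
of the extended vectors have squared length at least $r_j^2+\lambda^2$. Hence
\[
\ln\det(I+Y^\top Y/\lambda^2)\ge\sum_j\ln(1+r_j^2/\lambda^2)
\ge\ln2\cdot|\{j:r_j\ge\lambda\}|.
\]
Each eigenvalue $x$ of $Y^\top Y/\lambda^2$ is at most $m/\lambda^2$ and satisfies
$\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$. Since $\tr M$ is the sum of the numbers $x/(1+x)$,
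summing over the eigenvalues finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We bound the expected regret on the random instance of Appendix~\ref{app:instance}.

{\bf The comparator.}
Let $\mathcal V$ be the intersection, over $m\in\mathcal M$, of the spans of the columns of
$U_m$ indexed by $I_L$. It has dimension at least $d-L^2b\ge d/2$ and is independent of the
$v_j$. Consider the matrix whose columns are the projections of $v_1,\dots,v_Q$ onto
$\mathcal V$. By Fact~\ref{f:sv} and $Q\le d^{2/3}$, its smallest singular value is at least
$1/2$, except with probability $e^{-\Omega(d)}$. On this event, there is $u\in\mathcal V$ with
$\ip{v_j}{u}=a$ for all $j$ and $\|u\|\le2a\sqrt Q=1$. Otherwise, set $u=0$.

The vector $u$ depends only on the hidden parameters. On the event above, its expected loss is
at most $\E|\ip{\xi_t}{u}|\le d^{-1/2}$ at a time of type $0$, and at most $2^{-L}\le1/d$ at
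other times. Off the event, each loss is at most $a$. Therefore
\begin{equation}\label{eq:comp}
\E\min_{x\in\X}\sum_tf_t(x)\le\frac{2T}{\sqrt d}.
\end{equation}

{\bf The learner.}
Fix an offset $o\in\{1,\dots,s\}$ and put $y_j=x_{(j-1)s+o}$. Given the hidden parameters,
the type and the record at time $t$ are independent of $x_t$. For fixed $x$, a raw loss of type
$0$ has conditional mean at least $(a-\ip{v_j}{x})_+$, by Jensen's inequality. A raw loss of
type $m$ has conditional mean at least
$\frac12\|\Sigma U_m^\top x\|\ge\frac12\|\Pi_mx\|$. The expected raw loss at the $Q$ selected
times is thus at least one half of
\begin{equation}\label{eq:two}
\underbrace{\sum_{j=1}^Q\E(a-\ip{v_j}{y_j})_+}_{\rm(I)}
+\underbrace{\sum_{m\in\mathcal M}p_m\sum_{j=1}^Q\E\|\Pi_my_j\|}_{\rm(II)}.
\end{equation}

For each scale $m$, split $\{1,\dots,Q\}$ into consecutive groups of size $m$. Let $P_{j,m}$
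be the orthogonal projector onto the span of those $y_i$, $i<j$, whose indices lie in the same
group as $j$. These spans increase with $m$, and $P_{j,1}=0$. Define
\[
r_{j,m}=\|y_j-P_{j,m}y_j\|,\qquad
\lambda_m=\frac a{22L\beta_m},\qquad
\mathcal N=\sum_{m\in\mathcal M}\sum_{j=1}^Q\Pr(r_{j,m}\ge\lambda_m).
\]
We show that (I) is large when $\mathcal N$ is small, and that (II) is large otherwise.

To bound (I), let $e_j$ be the unit vector in the direction of $y_j-P_{j,Q}y_j$, or zero if
that vector vanishes. Then
\[
y_j=r_{j,Q}\,e_j+\sum_{m\in\mathcal M,\ m<Q}P_{j,2m}(y_j-P_{j,m}y_j).
\]
It follows that $\ip{v_j}{y_j}\le\sum_m\zeta_{j,m}r_{j,m}$, where
$\zeta_{j,m}=\|P_{j,2m}v_j\|$ for $m<Q$ and $\zeta_{j,Q}=|\ip{v_j}{e_j}|$. The decisions $y_i$
with $i<j$ are made before block $j$ begins, so $P_{j,2m}$ is independent of $v_j$. Hence
$\E\zeta_{j,m}\le\sqrt{2m/d}$ for $m<Q$. By \eqref{eq:relations} and Lemma~\ref{lem:fresh}, we
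get $\E\zeta_{j,m}\le11\beta_m$ for every $m$. Moreover,
\[
(a-\ip{v_j}{y_j})_+\ge a-\sum_m\zeta_{j,m}\lambda_m
-a\sum_m\mathbf 1\{r_{j,m}\ge\lambda_m\},
\]
because the right side is non-positive as soon as one indicator equals one. Taking
expectations and summing over $j$ gives
\begin{equation}\label{eq:I}
{\rm(I)}\ge a\,(Q/2-\mathcal N).
\end{equation}

To bound (II), fix $m$ and a group $\mathcal G$ of size $m$. Apply Lemma~\ref{lem:rank} to
$(y_j)_{j\in\mathcal G}$ with $\lambda=\lambda_m$. The resulting matrix $M$ is a function of
the output, so Lemma~\ref{lem:hidden} applies to it. We have
$m/\lambda_m^2\le(44LQ)^2\le d^2$, and hence $1+\ln(1+m/\lambda_m^2)\le3L\ln2$. The two lemmas
give
\[
\frac1{2\lambda_m}\sum_{j\in\mathcal G}\E\|\Pi_my_j\|\ge
\frac bd\Big(\frac1{3L}\sum_{j\in\mathcal G}\Pr(r_{j,m}\ge\lambda_m)-81L^5\omega m\Big).
\]
Multiply by $2\lambda_mp_m=\omega a/(11L)$, which does not depend on $m$. Summing over the
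$Q/m$ groups and then over the scales yields
\begin{equation}\label{eq:II}
{\rm(II)}\ge\frac{\omega ab}{11Ld}\Big(\frac{\mathcal N}{3L}-81L^6\omega Q\Big).
\end{equation}

If $\mathcal N\le Q/4$, then \eqref{eq:I} gives ${\rm(I)}\ge aQ/4$. If $\mathcal N>Q/4$, the
choice of $\omega$ makes the bracket in \eqref{eq:II} at least $Q/(24L)$. Both (I) and (II) are
non-negative. In either case, \eqref{eq:two} is at least $c_1aQ/L^{11}$ for a universal
constant $c_1>0$.

{\bf Combining the bounds.}
By Fact~\ref{f:sv}, a record has norm larger than $3$ with probability at most $e^{-d/2}$. By
the Cauchy--Schwarz inequality, replacing $\bar f_t$ with $f_t$ lowers the expected loss of the
learner by $O(e^{-d/4})$ at each time. We sum over the $s$ offsets, use $sQ\ge T/2$, and
subtract \eqref{eq:comp}. The expected regret is at least
\[
\frac{c_1aT}{4L^{11}}-\frac{2T}{\sqrt d}-O(Te^{-d/4})\ge\frac{c_1aT}{8L^{11}},
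\]
where the inequality holds for large $d$ because $a\ge d^{-1/3}/2$. Finally,
\[
2aT=\frac T{\sqrt Q}\ge(T\rho^2)^{1/3}=\min\{T,(Td/\eps^2)^{1/3}\}.
\]
The losses were drawn independently of the learner's randomness, so some fixed realization
has at least this regret.\qed

\end{document}
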